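\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{A Helly-type theorem for least cores in energy community games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy community run by an aggregator gives rise to a veto game, whose least core value is a minimum over exponentially many coalitions.
For concave models without admission fees, we prove that the minimum is attained by a coalition that omits a bounded number of users.
The bound depends only on the number $m$ of time steps, and not on the number $n$ of users or on their data.
Hence, for linear models the least core value can be computed exactly in polynomial time for every fixed $m$.
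The best bound is doubly exponential in $m$, and under the Exponential Time Hypothesis so is the best exponent of the running time.
The problem is already NP-hard with $\log_2\log_2 n+3$ time steps.
The underlying inequality also covers bounded admission fees, yields the nucleolus in polynomial time when the users are comparable, and determines the smallest share that the nucleolus can give to the aggregator of a community of small users.
This share is expressed through Sylvester's sequence.
\end{abstract}

\section{Introduction}

The members of an energy community exchange energy over a horizon of $m$ time steps and are rewarded for what they share.
The exchanges are run by an aggregator, without whom no reward is earned.
The total benefit has to be divided among the $n$ users and the aggregator so that no group prefers to leave.

\citet{BFFPP25} modeled this situation as a cooperative game with a veto player, the \emph{Energy Sharing Game} (ESG), and studied its least core.
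When the game is balanced, they proved that the least core value is
\begin{equation}\label{e:formula}
\eps^*=\min\left\{\frac{v(N)-v(N\setminus T)}{|T|+1}:\ \emptyset\neq T\subseteq U\right\},
\end{equation}
where $U$ is the set of users and $N$ is the set of all players.
Their exact methods for \eqref{e:formula}, like the row generation of \citet{FBFPP25}, rely on mixed-integer programs and take exponential time in the worst case.
They also observed that in all their tests a heuristic based on ``leave-one-out'' coalitions returned the exact value, although their examples show that it can fail.
This raises two questions.
How many users have to be left out?
Can $\eps^*$ be computed in polynomial time?

The literature on related games points to hardness.
Testing core membership is intractable in flow and linear production games \citep{FZCD02}, and so is computing the nucleolus of flow games \citep{DFS09}.
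Polynomial algorithms for flow games exploit unit capacities \citep{DFS09,LXF26}, and the algorithm of \citet{AF97} for the nucleolus of veto games searches exponentially many coalitions.
In exchange economies, coalitions of bounded size are known to enforce approximate equilibria \citep{MC79,BE19}, but their size grows with the required accuracy.

The aim of this paper is to answer both questions.
The main result is that, in a concave ESG without fees, the minimum in \eqref{e:formula} is attained \emph{exactly} by a set $T$ whose size is bounded by a function of $m$ alone.
The users may all be different, their sizes may be arbitrarily far apart, and no smoothness or nondegeneracy is assumed.
For linear rewards the best bound lies between $2^{2^{m-1}}$ and $2^{O(m2^m)}$.
We show that this growth also governs the computational complexity of the problem.

The doubly exponential growth comes from the geometry of numbers.
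When the users belong to $m+1$ perfectly complementary types, the inequalities behind \eqref{e:formula} are of the kind satisfied by the barycentric coordinates of the only interior lattice point of a lattice simplex.
\citet{He83} bounded such coordinates through Minkowski's theorem.
\citet{AKN15} found the sharp bound by combining the inequalities of \citet{Av12} with an argument of \citet{So05}, and the extremal examples go back to \citet{ZPW82}.
Lemma~\ref{l:mink} below is a weighted version of this known argument.
The new step is the reduction of an arbitrary concave market to that situation, with losses that do not depend on the market.

Section~\ref{s:prel} fixes the notation and proves two lemmas.
Section~\ref{s:esg} recalls the game and introduces the extremal communities.
Section~\ref{s:main} proves the inequality on which all the upper bounds rest.
Sections~\ref{s:nofees} and~\ref{s:fees} apply it to the least core without and with admission fees.
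The former also gives the sharp bound for large replicated communities, and with it a condition under which leaving one user out is exact.
Section~\ref{s:agg} deals with the nucleolus and the share of the aggregator, and Section~\ref{s:algo} with computational complexity.

\section{Preliminaries}\label{s:prel}

Given a vector $x$ and a set $T$ of indices, we write $x(T)=\sum_{i\in T}x_i$ and $\bar x(T)=\max_{i\in T}x_i$.
Let $(N,v)$ be a game with transferable utility.
The \emph{slack} of a coalition $S$ at $x\in\R^N$ is $x(S)-v(S)$.
The \emph{strong $\eps$-core} consists of the vectors with $x(N)=v(N)$ at which every nonempty $S\neq N$ has slack at least $\eps$.
The largest $\eps$ for which it is nonempty is the \emph{least core value} $\eps^*$, and the corresponding set is the \emph{least core} \citep{MPS79}.
The game is \emph{balanced} if $\eps^*\ge0$.
The \emph{nucleolus} of a balanced game is the point of the least core that lexicographically maximizes the slacks sorted in nondecreasing order \citep{Sc69}.
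The marginal contribution of player $i$ is $M^v(i)=v(N)-v(N\setminus\{i\})$.

For a real $q\ge1$ let
\[
u_0(q)=1,\qquad u_{j+1}(q)=u_j(q)\bigl(1+q\,u_j(q)\bigr).
\]
We write $u_j=u_j(1)$, so that $u_1,u_2,u_3,u_4$ are $2,6,42,1806$.
The numbers $s_j=u_{j-1}+1$ form \emph{Sylvester's sequence} $2,3,7,43,\dots$
Since $u_{j+1}\ge u_j^2$ and $1+qu_{j+1}(q)\le(1+qu_j(q))^2$, we have
\begin{equation}\label{e:growth}
2^{2^{j-1}}\le u_j\le u_j(q)\le(1+q)^{2^j}\qquad(j\ge1).
\end{equation}
By induction on $h$, the numbers $\beta^*_j=q/(1+qu_{j-1}(q))$ satisfy
\begin{equation}\label{e:sylv}
\prod_{j=1}^h\frac{\beta^*_j}{q}=\frac1{u_h(q)}=1-\sum_{j=1}^h\beta^*_j .
\end{equation}
In particular, $u_h=s_1\cdots s_h$ and $\sum_{j\le h}1/s_j=1-1/u_h$.

\begin{lemma}\label{l:mink}
Let $q\ge1$, and let $\beta,\mu\in\R^h$ be positive vectors with $1-1/u_h(q)<\sum_j\beta_j<1$.
Then there is a nonzero $z\in\Z^h_+$ such that
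\[
\mu_jz_j<\beta_j\left(\mu\cdot z+\mu_j/q\right)\qquad(j=1,\dots,h).
\]
\end{lemma}

\begin{proof}
Assume $\beta_1\ge\dots\ge\beta_h$.
We first show that some $k\in\{1,\dots,h\}$ satisfies
\begin{equation}\label{e:ps}
\prod_{j\le k}\frac{\beta_j}{q}>1-\sum_{j\le k}\beta_j .
\end{equation}
Suppose not.
We prove $\sum_{j\le k}\beta_j\le\sum_{j\le k}\beta^*_j$ by induction on $k$; for $k=h$ this contradicts the assumption, by \eqref{e:sylv}.
If $\prod_{j\le k}\beta_j\ge\prod_{j\le k}\beta^*_j$, the inequality follows from \eqref{e:sylv} and the failure of \eqref{e:ps}.
Otherwise, let $l\le k$ be the largest index with $\prod_{j=l}^k\beta_j<\prod_{j=l}^k\beta^*_j$.
Then $\sum_{j=l}^i\log(\beta^*_j/\beta_j)>0$ for $l\le i\le k$.
As the $\beta_j$ are nonincreasing, summation by parts gives
\[
\sum_{j=l}^k(\beta^*_j-\beta_j)\ge\sum_{j=l}^k\beta_j\log(\beta^*_j/\beta_j)\ge0 .
\]
Adding the inequality for $l-1$ completes the induction.

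Take $k$ as in \eqref{e:ps} and set $z_j=0$ for $j>k$.
The $k$ linear forms $\mu_jz_j-\beta_j\,\mu\cdot z$ in $z_1,\dots,z_k$ have determinant $(1-\sum_{j\le k}\beta_j)\prod_{j\le k}\mu_j$.
Hence the parallelepiped
\[
|\mu_jz_j-\beta_j\,\mu\cdot z|<\beta_j\mu_j/q\qquad(j\le k)
\]
has volume greater than $2^k$.
By Minkowski's convex body theorem it contains a nonzero integer point $z$, and by symmetry we may assume $\mu\cdot z\ge0$.
Then $z_j>-\beta_j/q>-1$ for $j\le k$, so $z\ge0$, and the required inequalities hold.
\end{proof}

The second lemma allows a large group of unequal users to be treated as a supply of identical ones.

\begin{lemma}\label{l:quant}
Let $0<\eta<1$ and $B>0$.
Let $G$ be a finite set with weights $x_i\in(0,1]$ and $x(G)\ge\eta^{-2}+B$.
Then there is $\mu\in(0,1]$ such that, for every positive integer $z$ with $\mu z\le B$, some $T\subseteq G$ satisfies
\[
\bar x(T)=\mu,\qquad(1-\eta)\mu z\le x(T)\le\mu z .
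\]
\end{lemma}

\begin{proof}
Sort the weights as $x_1\ge x_2\ge\cdots$ and put $X_i=\sum_{j<i}x_j$.
Choose $k$ minimizing $x_k+\eta^2X_k$, and let $\mu=x_k$.
Comparison with the index $1$ gives $X_k<\eta^{-2}$, so the elements from $k$ onwards weigh more than $B$.
Let $T=\{k,\dots,l-1\}$ be the longest run starting at $k$ with $x(T)\le\mu z$.
Then the element $l$ exists, $|T|\ge z$, and the deficit $\delta=\mu z-x(T)$ satisfies $\delta<x_l\le\mu$.
The choice of $k$ gives $x_l\ge\mu-\eta^2x(T)\ge\mu(1-\eta^2z)$.
Since $x(T)\ge zx_l$, we also get $\delta\le\eta^2z^2\mu$.
The product of the two bounds yields $\delta\le\eta\mu z$.
\end{proof}

\section{The Energy Sharing Game}\label{s:esg}

We use the model of \citet{BFFPP25}.
The players are $N=U\cup\{a\}$, where $a$ is the aggregator and $|U|=n\ge2$.
User $i$ chooses a point $(\xi_i,y_i)$ in a compact set $D_i$ and obtains a continuous benefit $f_i(\xi_i,y_i)$.
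Here $\xi_i$ collects the internal decisions, and $y_i=(y_i^+,y_i^-)\in\R^m_+\times\R^m_+$ lists the energy sent and received at each step.
The choice $y_i=0$ is feasible, and $b_i$ is the best benefit that it allows.
Shared energy earns a continuous reward $f_a$ with $f_a(0)=0$.
The gain of a set $S\subseteq U$ is
\[
w(S)=\max\left\{\sum_{i\in S}\bigl(f_i(\xi_i,y_i)-b_i\bigr)+f_a\Bigl(\sum_{i\in S}y_i^+\Bigr):\ (\xi_i,y_i)\in D_i,\ \sum_{i\in S}y_i^+=\sum_{i\in S}y_i^-\right\}.
\]
Given admission fees $c_i\ge0$, the worth of $S\cup\{a\}$ is $w(S)-c(S)$ if $|S|\ge2$.
All other coalitions have worth $0$.

We call the ESG \emph{concave} if the sets $D_i$ are convex and the functions $f_i$ and $f_a$ are concave.
We call it \emph{linear} if the sets are polytopes and the functions are linear.
In a concave ESG, $w$ is the value of a market with $r$ goods:
\begin{equation}\label{e:market}
w(S)=\max\left\{\sum_{i\in S\cup\{a\}}\varphi_i(e_i):\ e_i\in E_i,\ \sum_{i\in S\cup\{a\}}e_i=0\right\},
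\end{equation}
where $E_i\subseteq\R^r$ is convex and contains $0$, and $\varphi_i$ is concave with $\varphi_i(0)\ge0$.
If $f_a$ is linear, take $r=m$ and $E_a=\{0\}$ with $\varphi_a(0)=0$, and let $\varphi_i(e)$ be the maximum of $f_i(\xi_i,y_i)+f_a(y_i^+)-b_i$ subject to $y_i^+-y_i^-=e$.
Otherwise take $r=2m$, let $\varphi_i(e)$ be the maximum of $f_i(\xi_i,e)-b_i$, and set $\varphi_a(-t,-t)=f_a(t)$ for $t\in\R^m_+$.
We call $r$ the \emph{rank} of the game.
The results for concave games use only \eqref{e:market}, so they hold for any concave market with $r$ goods to which access is controlled by a veto player.

For $T\subseteq U$, define the losses
\[
d(T)=w(U)-w(U\setminus T),\qquad \Delta(T)=v(N)-v(N\setminus T).
\]
The function $d$ is nondecreasing, and
\begin{equation}\label{e:Delta}
\Delta(T)=d(T)-c(T)\ \text{ if }|T|\ne n-1,\qquad \Delta(T)=\Delta(U)=v(N)\ \text{ if }|T|=n-1 .
\end{equation}
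Without fees, $\Delta$ is nondecreasing and $\Delta\ge d$.

The \emph{ratio} of a nonempty $T\subseteq U$ is $\Delta(T)/(|T|+1)$.
A set of minimum ratio is \emph{critical}, and $\eps_k$ denotes the minimum ratio over the sets of at most $k$ users.
We use the following result of \citet[Theorem~5]{BFFPP25}.
The game is balanced if and only if all ratios are nonnegative.
In that case \eqref{e:formula} holds, and giving $\eps^*$ to each user and $v(N)-n\eps^*$ to the aggregator is an allocation in the least core.
By \eqref{e:Delta}, if $\eps^*>0$ then no critical set has exactly $n-1$ users.

All our examples have the following structure.

\medskip\noindent\textbf{Chains.}
\emph{The users form classes $U_1,\dots,U_{m+1}$.
A user $i\in U_j$ with capacity $\gamma_i$ chooses a level in $[0,\gamma_i]$.
It receives this amount at step $j-1$ if $j\ge2$, and sends it at step $j$ if $j\le m$.
Thus $U_1$ consists of producers, $U_{m+1}$ of consumers, and the other classes of storage units.
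Let $f_i=0$ and $f_a(t)=(t_1+\dots+t_m)/m$, and let all classes have the same total capacity.
The balance constraints force the classes to have the same total level, so}
\begin{equation}\label{e:chain}
w(S)=\min_j\gamma(S\cap U_j),\qquad d(T)=\max_j\gamma(T\cap U_j).
\end{equation}
\emph{Since $w$ vanishes on singletons, $\Delta=d$ when there are no fees.}

\begin{example}\label{x:A}
Let $R$ be a positive integer and $u=u_m$.
Consider the chain without fees whose classes have individual capacities $s_1,\dots,s_m,u$ and total capacity $Ru$.
It has $Ru$ users.
For $T\ne\emptyset$, the positive integer $\sigma=d(T)$ satisfies
\[
|T|\le\sum_{j\le m}\lfloor\sigma/s_j\rfloor+\lfloor\sigma/u\rfloor\le\sigma .
\]
If $|T|<\sigma$, the ratio of $T$ is at least $1$.
If $|T|=\sigma$, then $u$ divides $\sigma$ and the ratio is $\sigma/(\sigma+1)$.
Hence $\eps^*=u/(u+1)$.
The critical sets are those with $u/s_j$ users of each class $j\le m$ and one consumer, so they all have $u$ users.
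Every other set has ratio at least $(u+1)/(u+2)$.
\end{example}

\begin{example}\label{x:B}
Now take individual capacities $s_1,\dots,s_{m+1}$ and total capacity $Ru_{m+1}$.
Every nonempty $T$ has $|T|\le(1-1/u_{m+1})d(T)<d(T)$, so its ratio is at least $1$.
Equality holds for the sets with $u_{m+1}/s_j$ users of each class $j$.
Thus $\eps^*=1$, and these critical sets have $u_{m+1}-1$ users.
They cover $U$, and in the least core they satisfy $x(T)\le d(T)-1=|T|$, while $x_i\ge1$ for all $i$.
So the least core is a single point, at which each user gets $1$ and the aggregator gets $R=v(N)/u_{m+1}$.
\end{example}

\section{A bound on the payoff of a group of users}\label{s:main}

Suppose that the payoff of every subgroup of $A$ falls short of its loss by a fraction of its largest individual payoff.
The next theorem shows that, for a large group $A$, the gap must then be a fixed fraction of the whole loss $d(A)$.
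For $0<\theta\le1$ define
\[
K(r,\theta)=\bigl(16(r+1)\,u_{r+1}(2/\theta)\bigr)^{2r+5},\qquad K(r)=K(r,1).
\]
By \eqref{e:growth}, $K(r,\theta)=(2/\theta)^{O(r2^r)}$.

\begin{theorem}\label{t:main}
Consider a concave ESG of rank $r$.
Let $0<\theta\le1$, let $A\subseteq U$ be nonempty, and let $x\in\R^A$ be a positive vector such that
\begin{equation}\label{e:H}
x(T)+\theta\,\bar x(T)\le d(T)\qquad\text{for all nonempty }T\subset A\text{ with }|T|\le|A|-2 .
\end{equation}
\begin{enumerate}[a)]
\item If $q\ge1$, $0<\kappa<1/u_{r+1}(q)$, $0<\eta\le\kappa/4$ and $1+2\eta/\kappa<q\theta$, then
\[
x(A)\le(1-\kappa+\eta)\,d(A)+C\,\bar x(A),\qquad\text{where }C=\bigl(2(r+1)/\eta\bigr)^{2r+4}.
\]
\item If $d(A)\le x(A)+\bar x(A)$, then $x(A)\le K(r,\theta)\,\bar x(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale $x$ and the functions $\varphi_i$ so that $\bar x(A)=1$, and put $P=d(A)$.

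\noindent a) Suppose that $x(A)>(1-\kappa+\eta)P+C$.
Then $|A|\ge3$, so \eqref{e:H} applies to singletons and gives $P\ge1$.
We construct in four steps a set $T$ that violates \eqref{e:H}.

\medskip\noindent\emph{Step 1: losses are bounded by prices.}
Let $e^*$ and $e^\circ$ be optimal in \eqref{e:market} for $U$ and $U\setminus A$, respectively.
We merge the players of $N\setminus A$ into a single index $0$ and put $I=A\cup\{0\}$.
Define
\[
g_i=e_i^*,\quad p_i=\varphi_i(e_i^*)\quad(i\in A),\qquad
g_0=\sum_{i\in N\setminus A}e_i^*,\quad p_0=\sum_{i\in N\setminus A}\bigl(\varphi_i(e_i^*)-\varphi_i(e_i^\circ)\bigr).
\]
Then $g(I)=0$ and $p(I)=P$.
Let $T\subseteq A$, and let $\ell\in[0,1]^{I\setminus T}$ satisfy $\sum_i\ell_ig_i=0$.
The trades $\ell_ie^*_i$ for $i\in A\setminus T$ and $\ell_0e_i^*+(1-\ell_0)e_i^\circ$ for $i\in N\setminus A$ are feasible for $U\setminus T$.
By concavity and $\varphi_i(0)\ge0$, their value is at least $w(U\setminus A)+\sum_i\ell_ip_i$.
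Hence
\begin{equation}\label{e:primal}
d(T)\le P-\sum_{i\in I\setminus T}\ell_ip_i .
\end{equation}

Let $\Pi=\{(p_i+\lambda\cdot g_i)_{i\in I}:\lambda\in\R^r\}$, and denote by $\pi^+$ and $\pi^-$ the componentwise positive and negative parts of $\pi$.
Every $\pi\in\Pi$ has $\pi(I)=P$, and therefore $\|\pi\|_1=P+2\pi^-(I)$.
By linear programming duality, the maximum of $\sum_i\ell_ip_i$ over the vectors $\ell$ above equals $\min_{\pi\in\Pi}\pi^+(I\setminus T)$.
Since $P=\pi^+(I)-\pi^-(I)$, we obtain
\begin{equation}\label{e:dual}
d(T)\le\max_{\pi\in\Pi}\bigl(\pi^+(T)-\pi^-(I)\bigr).
\end{equation}

\noindent\emph{Step 2: most users fall into a bounded number of groups.}
The linear span of $\Pi$ has dimension $h$ with $1\le h\le r+1$.
Choose a basis $o^1,\dots,o^h$ of it that has maximum absolute determinant among the bases with $\|o^l\|_1=1$ for all $l$ (an Auerbach basis).
By Cramer's rule, every $\pi\in\Pi$ can be written as $\sum_l\alpha_lo^l$ with $|\alpha_l|\le\|\pi\|_1$.
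For $i\in A$ put $\zeta_i=(P/x_i)(o_i^1,\dots,o_i^h)$.
Then
\[
\frac{\pi_i}{x_i}=\frac{\alpha\cdot\zeta_i}{P},\qquad\sum_{i\in A}x_i\|\zeta_i\|_1\le hP .
\]
We refer to $x_i$ as the weight of user $i$.
Discard the users with $\|\zeta_i\|_1>h/\eta$; their total weight is at most $\eta P$.
Divide the cube $[-h/\eta,h/\eta]^h$ into at most $J=\lceil2(r+1)^2/\eta^2\rceil^{r+1}$ cells of side at most $\eta/h$, and group the remaining users by the cell containing $\zeta_i$.
Discard also the groups of weight less than $\eta^{-2}+1/\kappa$.
Call the surviving groups $G_1,\dots,G_L$, and let $G_0$ consist of $0$ and all discarded users.

Two users $i,i'$ in the same surviving group have $\|\zeta_i-\zeta_{i'}\|_1\le\eta$.
Averaging over $i'$ with weights $x_{i'}$ gives
\begin{equation}\label{e:close}
\frac{\pi_i}{x_i}\le\frac{\pi(G_j)}{x(G_j)}+\eta\,\frac{\|\pi\|_1}{P}
\le\frac{\pi(G_j)}{x(G_j)}+\eta\bigl(1+2\pi^-(I)\bigr)
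\end{equation}
for all $\pi\in\Pi$, $j\ge1$ and $i\in G_j$.
Since $1/\kappa\le1/(4\eta)$, we have $J(\eta^{-2}+1/\kappa)+2(J+1)/\kappa\le2J\eta^{-2}\le C$.
The assumption on $x(A)$ thus yields
\begin{equation}\label{e:mass}
\sum_{j=1}^Lx(G_j)>(1-\kappa)P+2(J+1)/\kappa .
\end{equation}

\noindent\emph{Step 3: at most $r+1$ groups suffice.}
The all-ones vector belongs to the cone
\[
\Bigl\{(t_0,\dots,t_L)\ge0:\ \sum_{j=0}^Lt_j\,g(G_j)=0\Bigr\}.
\]
By Carath\'eodory's theorem, it is a sum of at most $J+1$ vectors lying on extreme rays of this cone.
Each summand $t$ has entries in $[0,1]$, and at most $r+1$ of them are nonzero.
Put
\[
P_t=\sum_{j=0}^Lt_j\,p(G_j),\qquad X_t=\sum_{j=1}^Lt_j\,x(G_j).
\]
Inequality \eqref{e:primal} with $T=\emptyset$ and $\ell_i=1-t_j$ for $i\in G_j$ shows that $P_t\ge0$.
The numbers $P_t$ add up to $P$, and the numbers $X_t$ add up to the left-hand side of \eqref{e:mass}.
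So some summand satisfies $X_t>(1-\kappa)P_t+2/\kappa$.
Fix it, and let
\[
H=\{j\ge1:t_j>0\},\qquad D=\frac{X_t}{1-\kappa},\qquad\beta_j=\frac{t_j\,x(G_j)}{D}\quad(j\in H).
\]
Then $1\le|H|\le r+1$, $\sum_{j\in H}\beta_j=1-\kappa$ and $D\ge\max\{P_t,2/\kappa\}$.
Every $\pi\in\Pi$ satisfies $\sum_{j\ge0}t_j\pi(G_j)=P_t$, and the negative terms of this sum have total absolute value at most $\pi^-(I)$.
Therefore
\begin{equation}\label{e:circuit}
\sum_{j\in H}t_j\max\{\pi(G_j),0\}\le D+\pi^-(I).
\end{equation}

\noindent\emph{Step 4: a lattice point gives a violated inequality.}
For $j\in H$, let $\mu_j$ be given by Lemma~\ref{l:quant} for $G_j$ and $B=1/\kappa$.
Since $\kappa<1/u_{r+1}(q)\le1/u_{|H|}(q)$, Lemma~\ref{l:mink} applies to $\beta$ and $\mu$ and provides a nonzero $z\in\Z_+^H$.
Put
\[
\mu^*=\max\{\mu_j:z_j>0\},\qquad\sigma=\mu\cdot z+\mu^*/q .
\]
Then $\mu_jz_j\le\beta_j\sigma$ for all $j\in H$.
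Summing gives $\sigma-\mu^*/q\le(1-\kappa)\sigma$, that is,
\begin{equation}\label{e:sigma}
\sigma\le\mu^*/(q\kappa)\le1/\kappa .
\end{equation}
In particular $\mu_jz_j\le B$.
When $z_j>0$, let $T_j\subseteq G_j$ be the set that Lemma~\ref{l:quant} provides for $z_j$; otherwise let $T_j=\emptyset$.
Their union $T$ satisfies
\begin{equation}\label{e:T}
x(T_j)\le\beta_j\sigma,\qquad\bar x(T)=\mu^*,\qquad\sigma-\mu^*/q-\eta\sigma\le x(T)\le\sigma .
\end{equation}
Since $x(A\setminus T)\ge\eta^{-2}>1$, we have $|T|\le|A|-2$.

For every $\pi\in\Pi$, inequalities \eqref{e:close}, \eqref{e:T} and \eqref{e:circuit} give
\begin{align*}
\pi^+(T)&\le\sum_{j\in H}\frac{x(T_j)}{x(G_j)}\max\{\pi(G_j),0\}+\eta\,x(T)\bigl(1+2\pi^-(I)\bigr)\\
&\le\frac{\sigma}{D}\bigl(D+\pi^-(I)\bigr)+\eta\sigma\bigl(1+2\pi^-(I)\bigr)
\ \le\ (1+\eta)\sigma+\pi^-(I).
\end{align*}
The last inequality uses $\sigma/D\le1/2$ and $2\eta\sigma\le1/2$, which follow from \eqref{e:sigma}.
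Hence $d(T)\le(1+\eta)\sigma$ by \eqref{e:dual}.
Using \eqref{e:T} and \eqref{e:sigma}, we conclude that
\[
d(T)-x(T)\le\frac{\mu^*}{q}+2\eta\sigma\le\frac{\mu^*}{q}\Bigl(1+\frac{2\eta}{\kappa}\Bigr)<\theta\,\bar x(T),
\]
which contradicts \eqref{e:H}.

\medskip\noindent b) Let $q=2/\theta$ and $u=u_{r+1}(q)$, and apply a) with $\kappa=1/(2u)$ and $\eta=1/(8u)$.
Then $C=(16(r+1)u)^{2r+4}$ and $x(A)\le\bigl(1-\frac{3}{8u}\bigr)(x(A)+1)+C$.
Thus $x(A)\le\frac{8u}{3}(C+1)\le K(r,\theta)$.
\end{proof}

\section{The least core for games without admission fees}\label{s:nofees}

Throughout this section $c=0$, so the game is balanced.

\begin{theorem}\label{t:helly}
\
\begin{enumerate}[a)]
\item Every concave ESG of rank $r$ has $\eps^*=\eps_{K(r)}$.
If $\eps^*>0$, then every critical set has at most $K(r)$ users.
\item For every $m\ge1$ there are arbitrarily large linear ESGs with $m$ time steps in which $\eps_k>\eps^*$ for all $k<u_m$.
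\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $A$ be critical.
If $\eps^*=0$, then every singleton in $A$ is critical, because $\Delta$ is nondecreasing.
If $\eps^*>0$, let $x_i=\eps^*$ for $i\in A$.
By \eqref{e:formula} and \eqref{e:Delta}, condition \eqref{e:H} holds with $\theta=1$, and $d(A)\le\Delta(A)=x(A)+\bar x(A)$.
Theorem~\ref{t:main} b) gives $|A|\le K(r)$.

\noindent b) This is Example~\ref{x:A}.
\end{proof}

For linear rewards, the least number of users that has to be left out in the worst case is therefore $2^{2^{(1+o(1))m}}$.
Concavity cannot be dropped.

\begin{example}\label{x:nonconcave}
Take a chain with $m=1$, one producer of capacity $n-1$ and $n-1$ consumers of capacity $1$.
If the producer can only send all of its capacity or nothing, then only $N$ has positive worth.
The only critical set is $U$.
\end{example}

The test instances of \citet{BFFPP25} are linear and are built by replicating a small community.
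For large replicas we can determine the sharp bound.
It depends on the indeterminacy of the competitive payoffs rather than on $m$.

Consider a linear ESG with users $1,\dots,\tau$.
Let $\psi_j(\lambda)=\max_{e\in E_j}(\varphi_j(e)+\lambda\cdot e)\ge0$ be the payoff of user $j$ at prices $\lambda\in\R^m$.
Following \citet{Ow75}, let $\mathcal O\subset\R^\tau_+$ be the set of the vectors $\psi(\lambda)$ such that $\lambda$ minimizes $\sum_j\psi_j$.
The convex functions $\psi_j$ have constant sum on the convex set of minimizers, so they are affine there.
Hence $\mathcal O$ is convex and has dimension $\rho\le m$.

\begin{theorem}\label{t:replica}
For all sufficiently large $R$, the community with $R$ copies of each user has $\eps^*=\eps_k$ for $k=u_{\rho+1}-1$.
If $\eps^*>0$, then every critical set has at most $u_{\rho+1}-1$ users, and this bound is the best possible for every $\rho$.
\end{theorem}

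\begin{proof}
We identify a set of users with its vector of multiplicities $z\in\Z^\tau_+$ and write $|z|=\sum_jz_j$.
The set $Q=\{p:\ p\ge\psi(\lambda)\text{ for some }\lambda\}$ is a polyhedron in $\R^\tau_+$, and linear programming duality gives $w(z)=\min_{p\in Q}p\cdot z$.
Moreover, $\mathcal O$ is the bounded face of $Q$ on which $\sum_jp_j$ takes its minimum $W$.
Thus $d(z)$ is the maximum of $p\cdot z-R(\sum_jp_j-W)$ over the finitely many vertices $p$ of $Q$.
For all large $R\ge K(m)+2$ it follows that
\[
\Delta(z)=d(z)=\Phi(z):=\max_{p\in\mathcal O}p\cdot z\qquad\text{whenever }|z|\le K(m).
\]

As in Theorem~\ref{t:helly}, we may assume $\eps^*>0$.
Let $z^*$ be critical, so that $|z^*|\le K(m)$, and suppose that $|z^*|\ge u_{\rho+1}$.
Consider the vectors $\beta\ge0$ with $p\cdot\beta=p\cdot z^*$ for all $p\in\mathcal O$.
They are described by at most $\rho+1$ independent equations.
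They form a polytope, because $\Phi$ is positive on each unit vector.
A vertex $\beta$ maximizing $\sum_j\beta_j$ has at most $\rho+1$ nonzero entries, and it satisfies $\sum_j\beta_j\ge|z^*|$ and $\Phi(\beta)=\eps^*(|z^*|+1)$.
After scaling it down, we have
\[
\sum_j\beta_j=\frac{|z^*|}{|z^*|+1}>1-\frac1{u_{\rho+1}},\qquad\Phi(\beta)\le\eps^* .
\]
Apply Lemma~\ref{l:mink} on the support of $\beta$, with $q=1$ and all $\mu_j=1$.
It gives a nonzero integer vector $z$ with $0\le z\le\sigma\beta$ for some $\sigma<|z|+1$.
Summing the entries shows that $|z|<|z^*|$.
Hence $\Delta(z)=\Phi(z)\le\sigma\eps^*<\eps^*(|z|+1)$, which contradicts \eqref{e:formula}.

The bound is trivially attained for $\rho=0$.
The communities of Example~\ref{x:B} are replicas and have critical sets of size $u_{m+1}-1$.
They must therefore have $\rho=m$, and they attain the bound.
\end{proof}

In particular, leaving one user out is exact in large replicas whenever the competitive payoffs are unique, whatever the length of the horizon.
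For $\rho=1$ and $\rho=2$ it is enough to leave out $5$ and $41$ users, respectively.

\section{The least core for games with admission fees}\label{s:fees}

With fees the loss $\Delta$ need not be monotone, and the game need not be balanced.
A bound still holds in terms of the size of the fees relative to the margin of stability.
Let $c_{\max}=\max_ic_i$, and for $\eps>0$ put
\[
k(\eps)=K(r,\theta)/\theta,\qquad\text{where }\theta=\eps/(\eps+c_{\max}).
\]

\begin{theorem}\label{t:fees}
Consider a concave ESG of rank $r$.
\begin{enumerate}[a)]
\item If $\eps^*>0$, then every critical set has at most $k(\eps^*)$ users.
\item If $\eps_l>0$ and $l\ge k(\eps_l)$, then the game is balanced and $\eps^*=\eps_l$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps>0$.
Suppose that $A$ has ratio at most $\eps$, that $|A|\ne n-1$, and that all nonempty $T\subset A$ with $|T|\le|A|-2$ have ratio at least $\eps$.
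We claim that $|A|\le k(\eps)$.
Put $x_i=\eps+c_i$.
By \eqref{e:Delta}, each such $T$ has $d(T)\ge x(T)+\eps\ge x(T)+\theta\bar x(T)$, while $d(A)\le x(A)+\eps\le x(A)+\bar x(A)$.
Theorem~\ref{t:main} b) gives $\eps|A|\le x(A)\le K(r,\theta)(\eps+c_{\max})$, which is the claim.

\noindent a) Apply the claim to a critical set, with $\eps=\eps^*$.

\noindent b) Let $\eps=\eps_l$, and suppose that some set has ratio less than $\eps$.
If that set has $n-1$ users, then $U$ also has ratio less than $\eps$.
So we may choose a smallest set $A$ with ratio less than $\eps$ and $|A|\neq n-1$.
The claim gives $|A|\le l$, contrary to the definition of $\eps_l$.
\end{proof}

The function $k(\cdot)$ is nonincreasing and $\eps_l\ge\eps^*$.
Hence, if $\eps^*>0$ and the values $\eps_1,\eps_2,\dots$ are computed in turn, the test in b) succeeds by $l=\lceil k(\eps^*)\rceil$.
The dependence on $c_{\max}/\eps^*$ cannot be removed.

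\begin{example}\label{x:fees}
Take a chain with $m=1$, positive integer capacities and fees $c_i=(\gamma_i-1)/2$.
By \eqref{e:Delta} and \eqref{e:chain},
\[
2\Delta(T)=|T|+|\gamma(T\cap U_1)-\gamma(T\cap U_2)|\qquad(|T|\ne n-1),
\]
and the sets of $n-1$ users have ratio $1/2$.
So the critical sets are the smallest nonempty sets whose supply equals their demand.
If they have $t$ users, then $\eps^*=t/(2t+2)$.
With the capacities of Example~\ref{x:nonconcave}, the only critical set is $U$.
\end{example}

\section{The nucleolus and the aggregator's shares}\label{s:agg}

In this section there are no fees and $x$ denotes the nucleolus.
It is nonnegative and satisfies
\begin{equation}\label{e:kernel}
x_i=\min\{\Delta(T)-x(T):\ i\in T\subseteq U\}\qquad(i\in U).
\end{equation}
Indeed, the left-hand side is the least slack of a coalition containing $i$ but not $a$, and the right-hand side is the least slack of a coalition containing $a$ but not $i$.
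If they differed, a small transfer between $i$ and $a$ would improve the sorted slacks.
This kernel condition and the recursion in the next proof go back to \citet{AF97}.
What Theorem~\ref{t:main} adds is a bound on the sets that the recursion has to examine.

\begin{theorem}\label{t:nucleolus}
Consider a concave ESG of rank $r$, and let $K=K(r)$.
\begin{enumerate}[a)]
\item Every user satisfies $M^v(i)/(K+1)\le x_i\le M^v(i)/2$.
\item Suppose that the positive marginal contributions of the users are within a factor $\Gamma$ of each other.
Then the nucleolus is determined by the values $\Delta(T)$ with $|T|\le\Gamma K^2$, and it can be computed in at most $n$ passes over them.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{e:kernel}, every nonempty $T\subseteq U$ satisfies
\begin{equation}\label{e:adm}
x(T)+\bar x(T)\le\Delta(T).
\end{equation}
Let $T_i$ attain the minimum in \eqref{e:kernel}.
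Then $\bar x(T_i)=x_i$ by \eqref{e:adm}.
If $x_i=0$, it follows that $\Delta(T_i)=0$, so $M^v(i)=0$ and we may take $T_i=\{i\}$.
If $x_i>0$, we may delete from $T_i$ the users with zero payoff, since $\Delta$ is nondecreasing.
Then Theorem~\ref{t:main} b) applies to $A=T_i$ with $\theta=1$ and gives $x(T_i)\le Kx_i$.

\noindent a) We have $M^v(i)\le\Delta(T_i)=x(T_i)+x_i\le(K+1)x_i$.
The upper bound is \eqref{e:adm} for $T=\{i\}$.

\noindent b) By a), the positive payoffs of the users are within a factor $\Gamma(K+1)/2$ of each other.
Hence $|T_i|\le\Gamma K^2$ for all $i$.
Suppose that $x$ is known on a set $F\ne U$, initially empty, and let $\mu=\min_{i\in U\setminus F}x_i$.
For every $T\not\subseteq F$, inequality \eqref{e:adm} gives
\[
\frac{\Delta(T)-x(T\cap F)}{|T\setminus F|+1}\ge\mu ,
\]
and equality forces $x_j=\mu$ for all $j\in T\setminus F$.
Equality does hold for $T=T_i$ when $i\notin F$ and $x_i=\mu$.
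So minimizing the left-hand side over the sets with $|T|\le\Gamma K^2$ reveals at least one new component of $x$.
\end{proof}

Run over all sets $T$, the same recursion shows that \eqref{e:kernel} has only one solution.

We now turn to the aggregator, whose largest share in the least core is $M_a=v(N)-n\eps^*$.
The bound $\eps^*\le v(N)/(n+1)$ of \citet{BFFPP25} guarantees only a fraction $1/(n+1)$ of the total.
In fact a fraction independent of $n$ is guaranteed, and we can determine it.

\begin{theorem}\label{t:share}
For every $r$ and $\delta>0$ there is a constant $C$ such that every concave ESG of rank $r$ satisfies
\[
x_a\ge\Bigl(\frac1{u_{r+1}}-\delta\Bigr)v(N)-C\max_{i\in U}M^v(i),
\qquad
M_a\ge\Bigl(\frac1{u_{r+1}}-\delta-\frac Cn\Bigr)v(N).
\]
In neither inequality can $1/u_{r+1}$ be replaced by a larger number.
\end{theorem}

\begin{proof}
By the continuity of $u_{r+1}(q)$, there are $q>1$ and $\kappa>0$ with $1/u_{r+1}-\delta/2<\kappa<1/u_{r+1}(q)$.
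Choose $\eta\le\delta/2$ so small that Theorem~\ref{t:main} a) applies with $\theta=1$, and let $C$ be its constant.
For the first inequality, apply it to the set $A$ of users with $x_i>0$, using \eqref{e:adm}, $d(A)\le v(N)$ and $x_i\le M^v(i)$.
For the second, apply it to $A=U$ and the constant vector $\eps^*$, using $\eps^*\le v(N)/n$.
The cases $A=\emptyset$ and $\eps^*=0$ are trivial.

In Example~\ref{x:B} we have $x_a=M_a=v(N)/u_{m+1}$, while the marginal contributions of the users do not depend on $R$.
Letting $R$ grow proves the last statement.
\end{proof}

Thus, with linear rewards and individually negligible users, the aggregator gets at least $1/6$ of the benefit for one time step, $1/42$ for two and $1/1806$ for three.

\section{The complexity of the computation of the least core value}\label{s:algo}

We now consider linear ESGs with rational data, so that the worth of each coalition is obtained from a linear program.
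The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $t$ variables cannot be solved in time $O(2^{\delta t})$.
By the sparsification lemma of \citet{IPZ01} and the standard reduction from 3-SAT, it implies that for some $\delta_0>0$ \textsc{Subset Sum} with $t$ numbers of $O(t)$ bits cannot be solved in time $O(2^{\delta_0t})$.

\begin{theorem}\label{t:complexity}
Consider linear ESGs without admission fees, and let $\mathcal L$ be the length of the input.
\begin{enumerate}[a)]
\item The value $\eps^*$ and an allocation in the least core can be computed by solving $O(n^{K(m)})$ linear programs.
This takes polynomial time for every fixed $m$.
It takes time $2^{n^{o(1)}}\mathcal L^{O(1)}$ if $m\le(1-\delta)\log_2\log_2n$ for a fixed $\delta>0$.
\item Computing $\eps^*$ is NP-hard on the instances with $m\le\log_2\log_2n+3$.
\item Assume ETH and fix $m\ge3$.
If $\eps^*$ can be computed in time $O(\mathcal L^{\nu})$ on the instances with $m$ time steps, then $\nu\ge\delta_0u_{m-2}/2\ge\delta_0\,2^{2^{m-3}-1}$.
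\end{enumerate}
\end{theorem}

\begin{proof}
Part a) follows from Theorem~\ref{t:helly} and $\log K(m)=O(m2^m)$.

For b) and c), fix $h\ge1$ and put $u=u_h$ and $k=u/2$.
In the $k$-\textsc{Sum} problem we are given nonnegative integers $\alpha_1,\dots,\alpha_L$ and an integer target $B\ge1$, and we ask whether $k$ entries of the list add up to $B$.
We reduce it to the computation of $\eps^*$ with $h+2$ time steps.

Append one or more copies of $B+1$, so that $L=Rk$ with $R\ge3$, and put $W=2\max_i\alpha_i$.
Start from the chain of Example~\ref{x:A} with $h$ steps.
It has $L$ producers and $R$ consumers.
Merge $R-1$ of the consumers into one \emph{large} consumer, and call the remaining one \emph{small}.
Now add two time steps, in which decisions are independent of each other and of the first $h$ steps:
\begin{itemize}
\item producer $i$ can send up to $\alpha_i$ in the first new step and up to $W-\alpha_i$ in the second;
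\item the small consumer can receive up to $B$ and $kW-B$, respectively;
\item the large consumer can receive up to $\sum_i\alpha_i-B$ and $\sum_i(W-\alpha_i)-(kW-B)$.
\end{itemize}
All these amounts are nonnegative, and total supply equals total demand in each new step.
Energy shared in the new steps earns $\omega=1/(4kW(u+2))$ per unit.
The game has $n=R(u-1)+2$ users, so $u\le n\le2L$.
Its loss $\Delta=d$ is the loss of the chain plus $\omega$ times the losses of two one-step chains.

Call $T$ a \emph{candidate} if it consists of the small consumer and $u/s_j$ users of each class $j\le h$.
The producers in a candidate form an arbitrary set of $k$ entries of the list; let $\alpha(T)$ be their sum.
By \eqref{e:chain}, a candidate has
\begin{align*}
d(T)&=u+\omega\bigl(\max\{\alpha(T),B\}+\max\{kW-\alpha(T),kW-B\}\bigr)\\
&=u+\omega\bigl(kW+|\alpha(T)-B|\bigr)\le u+2\omega kW<u+\frac1{u+2}.
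\end{align*}
It has $u$ users, so its ratio is less than $(u+1)/(u+2)$.
Every other set has ratio at least $(u+1)/(u+2)$ by Example~\ref{x:A}, because merging users and adding losses can only increase ratios.
Therefore $\eps^*=(u+\omega kW)/(u+1)$ if and only if the $k$-\textsc{Sum} instance has a solution.

\noindent b) Given an instance of \textsc{Subset Sum} with $t$ numbers, take the least $h$ with $u_h\ge2t$.
Then $u_h\le4t^2$.
Appending $k=u_h/2$ zeros gives an equivalent instance of $k$-\textsc{Sum}, so the reduction is polynomial.
Since $n\ge u_h\ge2^{2^{h-1}}$, we have $m=h+2\le\log_2\log_2n+3$.

\noindent c) Let $h=m-2$.
We use the usual block argument for the hardness of $k$-\textsc{Sum} \citep[cf.][]{PW10}.
Split the $t$ numbers of a \textsc{Subset Sum} instance with target $B$ into $k$ blocks of size at most $\lceil t/k\rceil$.
Let $Z$ be the least integer exceeding both $B$ and $k$ times the sum of all the numbers.
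For each block $j$ and each of its subset sums $s$, put $s+Z(k+1)^{j-1}$ in the list, and take $B+Z\sum_{j\le k}(k+1)^{j-1}$ as the target.
Any $k$ entries with this sum come from distinct blocks, so the two instances are equivalent.
The resulting ESG has length $2^{t/k}t^{O(1)}$.
Hence \textsc{Subset Sum} is solved in time $2^{\nu t/k}t^{O(1)}$, and ETH gives $\nu\ge\delta_0k$.
\end{proof}

By a), the problem cannot be NP-hard for $m\le(1-\delta)\log_2\log_2n$ unless ETH fails.
So the threshold in b) is asymptotically exact.
The last theorem shows that the restrictions on fees and on marginal contributions in Theorems~\ref{t:fees} and~\ref{t:nucleolus} are needed for any polynomial algorithm, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{t:onestep}
The following problems are NP-hard for linear ESGs with one time step:
\begin{enumerate}[a)]
\item computing $\eps^*$ with admission fees, even when $\eps^*>0$;
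\item computing the nucleolus without admission fees.
\end{enumerate}
\end{theorem}

\begin{proof}
In \textsc{Partition} we are given positive integers $\gamma_j$ with sum $2B$, and we ask for a subset with sum $B$.
We may assume $\gamma_j\le B/2$ for all $j$: it suffices to append four numbers equal to twice the original sum, which every solution must split evenly.
Consider the one-step chain with consumers of capacities $\gamma_j$ and two producers of capacity $B$.

\noindent a) With the fees of Example~\ref{x:fees}, we have $\eps^*<n/(2n+2)$ if and only if some nonempty proper subset of $U$ has equal supply and demand.
This happens exactly when the partition exists.

\noindent b) Give $\gamma_j/2$ to consumer $j$, give $B/4$ to each producer, and give the rest to the aggregator.
Call this allocation $x$, and let $t=\gamma(T\cap U_2)$.
Then $\Delta(T)-x(T)$ equals $t/2$ if $T$ has no producer, equals $B/4+|t-B|/2$ if it has one, and is at least $B/2$ if it has two.
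So \eqref{e:kernel} always holds for the consumers, and it holds for the producers if and only if the partition exists.
Since the nucleolus is the only solution of \eqref{e:kernel}, it equals $x$ exactly in that case.
\end{proof}

\section{Conclusions}

In a concave energy community without fees, the least core value is determined by the coalitions that omit a bounded number of users, and the bound depends only on the number of time steps.
For linear models this makes the value computable in polynomial time for every fixed horizon, even though the nucleolus is NP-hard for a single step.
The same inequality covers bounded fees and gives the sharp lower bound on the share of the aggregator.

The bound $K(m)$ is far too large for enumeration to be practical, and Theorem~\ref{t:complexity} shows that under ETH its doubly exponential growth cannot be avoided by any exact method.
Theorem~\ref{t:replica} identifies a situation in which leaving out very few users is provably enough.
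The largest possible size of a critical set, for linear rewards, no fees and $\eps^*>0$, lies between $u_{m+1}-1$ and $K(m)$.
We do not know whether it equals $u_{m+1}-1$, as it does for large replicas.

\begin{thebibliography}{99}

\bibitem[Arin and Feltkamp(1997)]{AF97}
Arin, J., Feltkamp, V. (1997). The nucleolus and kernel of veto-rich transferable utility games. \emph{International Journal of Game Theory}, 26, 61--73.

\bibitem[Averkov(2012)]{Av12}
Averkov, G. (2012). On the size of lattice simplices with a single interior lattice point. \emph{SIAM Journal on Discrete Mathematics}, 26, 515--526.

\bibitem[Averkov et~al.(2015)]{AKN15}
Averkov, G., Kr\"umpelmann, J., Nill, B. (2015). Largest integral simplices with one interior integral point: Solution of Hensley's conjecture and related results. \emph{Advances in Mathematics}, 274, 118--166.

\bibitem[Barman and Echenique(2019)]{BE19}
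Barman, S., Echenique, F. (2019). The Edgeworth conjecture with small coalitions and approximate equilibria in large economies. arXiv:1905.05165.

\bibitem[Bigi et~al.(2025)]{BFFPP25}
Bigi, G., Fioriti, D., Frangioni, A., Passacantando, M., Poli, D. (2025). Least cores in energy community games. arXiv preprint, November 2025.

\bibitem[Deng et~al.(2009)]{DFS09}
Deng, X., Fang, Q., Sun, X. (2009). Finding nucleolus of flow game. \emph{Journal of Combinatorial Optimization}, 18, 64--86.

\bibitem[Fang et~al.(2002)]{FZCD02}
Fang, Q., Zhu, S., Cai, M., Deng, X. (2002). On computational complexity of membership test in flow games and linear production games. \emph{International Journal of Game Theory}, 31, 39--45.

\bibitem[Fioriti et~al.(2025)]{FBFPP25}
Fioriti, D., Bigi, G., Frangioni, A., Passacantando, M., Poli, D. (2025). Fair least core: Efficient, stable and unique game-theoretic reward allocation in energy communities by row-generation. \emph{IEEE Transactions on Energy Markets, Policy and Regulation}, 3, 170--181.

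\bibitem[Hensley(1983)]{He83}
Hensley, D. (1983). Lattice vertex polytopes with interior lattice points. \emph{Pacific Journal of Mathematics}, 105, 183--191.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 512--530.

\bibitem[Lu et~al.(2026)]{LXF26}
Lu, T., Xiao, H., Fang, Q. (2026). Flow games with public arcs: The least core and the nucleolus. arXiv:2606.23288.

\bibitem[Maschler et~al.(1979)]{MPS79}
Maschler, M., Peleg, B., Shapley, L.S. (1979). Geometric properties of the kernel, nucleolus, and related solution concepts. \emph{Mathematics of Operations Research}, 4, 303--338.

\bibitem[Mas-Colell(1979)]{MC79}
Mas-Colell, A. (1979). A refinement of the core equivalence theorem. \emph{Economics Letters}, 3, 307--310.

\bibitem[Owen(1975)]{Ow75}
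Owen, G. (1975). On the core of linear production games. \emph{Mathematical Programming}, 9, 358--370.

\bibitem[P\u{a}tra\c{s}cu and Williams(2010)]{PW10}
P\u{a}tra\c{s}cu, M., Williams, R. (2010). On the possibility of faster SAT algorithms. In \emph{Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms}, 1065--1075.

\bibitem[Schmeidler(1969)]{Sc69}
Schmeidler, D. (1969). The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics}, 17, 1163--1170.

\bibitem[Soundararajan(2005)]{So05}
Soundararajan, K. (2005). Approximating 1 from below using $n$ Egyptian fractions. arXiv:math/0502247.

\bibitem[Zaks et~al.(1982)]{ZPW82}
Zaks, J., Perles, M.A., Wills, J.M. (1982). On lattice polytopes having interior lattice points. \emph{Elemente der Mathematik}, 37, 44--46.

\end{thebibliography}

\end{document}
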